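# A Short Proof of the Complexity Bound for the Inexact Modified Quasi-Newton Method iR2N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allaire, Le Digabel and Orban showed that method iR2N needs $O(\epsilon^{-2})$ iterations to bring a first-order measure below $\epsilon$ on a nonconvex, nonsmooth regularized problem, even though objective values, gradients and proximal operators are inexact. We give a short, self-contained proof of their explicit bound. The predicted decrease is at least a sum of two terms, of which one cancels the evaluation errors and the other is left as true decrease. As a result, the complexity bound, evaluated at the current iterate, drops by at least one per iteration. The proof needs no exact reduction ratio, no Cauchy-decrease condition and no separate counts of successful and unsuccessful iterations. It also gives a smaller constant and covers the limiting value of the minimum regularization parameter, where the original bound is infinite.

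## 1 Introduction

Method iR2N of Allaire, Le Digabel and Orban [1] addresses the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+h(x), \tag{1}
$$

with $f$ of class $\mathcal C^1$ and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper and lower semi-continuous. No convexity is assumed, and $f$, $\nabla f$ and proximal operators are available only approximately. The main result on the method, [1, Theorem 1], is an explicit $O(\epsilon^{-2})$ bound on the number of iterations.

The original proof uses two separate lower bounds on the predicted decrease. It compares the computed reduction ratio with an exact one, distinguishes finitely from infinitely many successful iterations, and then counts successful and unsuccessful iterations in turn. It takes six lemmas and relies on [3, 9] for the Cauchy decrease and the counting.

Our starting point is that the predicted decrease dominates the *sum* of those two lower bounds, and that this follows from subtracting one model from the other. The evaluation errors can then be cancelled outright, and a single potential function finishes the proof. The argument consists of Lemmas 1 and 2 and the proof of Theorem 1, and it invokes no outside result.

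### Related Research

Method iR2N descends from R2 of Aravkin et al. [2] and R2N of Diouane et al. [9]. We know of no proof of its complexity bound other than that of [1]. Bellavia et al. [4] and Monnet and Orban [10] study related regularization methods in which errors in the objective are limited to a fraction of the predicted decrease.

Our ingredients have precedents. For smooth problems with exact evaluations, Rahbarnia et al. [12, proof of Proposition 1] pass through a two-term inequality like that of Lemma 1, and then discard the regularization term. Lemma 2 is the usual bound on the regularization parameter, and its proof is a one-sided version of [1, Lemma 3].

Controlling rejected steps through the logarithm of that parameter is classical; see Cartis et al. [7], Nesterov [11] and Birgin et al. [5]. Our potential is a per-iteration form of that idea. Potentials that combine the objective with a step size appear in Blanchet et al. [6], Curtis and Scheinberg [8], and Rieussec and Bastin [13]. What we add is the use of the regularization term to cancel the errors, and the resulting short route to the bound of [1] with its constants.

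### Notation

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Iterations are numbered from zero. At iteration $k$, the approximations of $f(x_k)$, $f(x_k+s_k)$ and $\nabla f(x_k)$ are $\widehat f_k$, $\widehat f_k^+$ and $g_k$. As in [1], they may be chosen anew at each iteration.

## 2 Background

### 2.1 Variational Analysis Concepts

The complexity proof uses no variational analysis. To interpret its conclusion, we use the limiting subdifferential $\partial$ and Fermat's rule [14, Theorem 10.1]: if $\phi$ is $\mathcal C^1$, $\psi$ is proper and $\bar s$ minimizes $\phi+\psi$, then $-\nabla\phi(\bar s)\in\partial\psi(\bar s)$. We call $x$ stationary for (1) when $0\in\nabla f(x)+\partial h(x)$.

### 2.2 Models

Let $\psi(\cdot;x):\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a model of $h(x+\cdot)$ with $\psi(0;x)=h(x)$. Given a symmetric matrix $B_k$ and scalars $\nu_k,\sigma_k>0$, the two models of iR2N are

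$$
\begin{aligned}
m_{k,\mathrm{cp}}(s)&:=g_k^Ts+\tfrac12\nu_k^{-1}\|s\|^2+\psi(s;x_k)-h(x_k),\\
m_k(s)&:=g_k^Ts+\tfrac12 s^T(B_k+\sigma_kI)s+\psi(s;x_k)-h(x_k).
\end{aligned}
$$

We have shifted them by a constant so that both vanish at $s=0$.

Minimizing $m_{k,\mathrm{cp}}$ amounts to evaluating a proximal operator. An *inexact Cauchy step* is any $\widehat s_{k,\mathrm{cp}}$ with $m_{k,\mathrm{cp}}(\widehat s_{k,\mathrm{cp}})\le0$, which is condition (15) of [1]. The associated first-order measure is

$$
\chi_k:=\nu_k^{-1}\|\widehat s_{k,\mathrm{cp}}\|.
$$

The observed and predicted decreases along a step $s_k$ are

$$
\begin{aligned}
\mathrm{ared}_k&:=\widehat f_k+h(x_k)-\widehat f_k^+-h(x_k+s_k),\\
\mathrm{pred}_k&:=h(x_k)-\psi(s_k;x_k)-g_k^Ts_k-\tfrac12s_k^TB_ks_k
=\tfrac12\sigma_k\|s_k\|^2-m_k(s_k).
\end{aligned}
\tag{2}
$$

## 3 Algorithm and Convergence Analysis

Algorithm 1 restates iR2N. We allow equality in the condition on $\sigma_{\min}$, whereas [1] requires strict inequality. We also make explicit the stop at $\chi_k=0$, where the reduction ratio is undefined.

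**Algorithm 1 (iR2N).** The data are $x_0$ with $h(x_0)<\infty$, accuracy constants $\kappa_f,\kappa_\nabla>0$, and parameters

$$
0<\gamma_3\le1<\gamma_1\le\gamma_2,\qquad
0<\widehat\eta_1\le\widehat\eta_2<1,\qquad
0<\theta_1<1<\theta_2,\qquad
\sigma_0\ge\sigma_{\min}\ge4\kappa_f/\widehat\eta_1 .
$$

For $k=0,1,\dots$:

1. Choose a symmetric $B_k$ and set $\nu_k:=\theta_1/(\|B_k\|+\sigma_k)$.
2. Choose $g_k$. Compute an inexact Cauchy step $\widehat s_{k,\mathrm{cp}}$ and a step $s_k$ with $m_k(s_k)\le m_k(\widehat s_{k,\mathrm{cp}})$. If $\|s_k\|>\theta_2\|\widehat s_{k,\mathrm{cp}}\|$, replace $s_k$ with $\widehat s_{k,\mathrm{cp}}$. Choose $\widehat f_k$ and $\widehat f_k^+$. Repeat this step until Assumption 4 below holds.
3. Stop if $\chi_k=0$. Otherwise, set $\widehat\rho_k:=\mathrm{ared}_k/\mathrm{pred}_k$.
4. If $\widehat\rho_k\ge\widehat\eta_1$, accept the step and set $x_{k+1}:=x_k+s_k$. Otherwise, set $x_{k+1}:=x_k$.
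5. Choose
$$
\sigma_{k+1}\in
\begin{cases}
[\gamma_3\sigma_k,\ \sigma_k]&\text{if }\widehat\rho_k\ge\widehat\eta_2,\\
[\sigma_k,\ \gamma_1\sigma_k]&\text{if }\widehat\eta_1\le\widehat\rho_k<\widehat\eta_2,\\
[\gamma_1\sigma_k,\ \gamma_2\sigma_k]&\text{if }\widehat\rho_k<\widehat\eta_1,
\end{cases}
$$
and raise it to $\sigma_{\min}$ if it is smaller.

Because $\sigma_k\ge\sigma_{\min}$, the last adjustment keeps $\sigma_{k+1}$ in the stated interval.

### 3.1 Assumptions

The following correspond, in order, to Assumptions 2, 3, 4, 7 and 8 of [1]. In the first and third, we keep only one side of the original inequality.

**Assumption 1.** For some $L\ge0$ and all $x,s$, we have $f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12L\|s\|^2$.

**Assumption 2.** For some $\kappa_B>0$ and all $k$, we have $\|B_k\|\le\kappa_B$.

**Assumption 3.** For some $\kappa_h>0$ and all $x,s$, we have $h(x+s)\le\psi(s;x)+\kappa_h\|s\|^2$.

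**Assumption 4.** At each iteration, Step 2 ends with

$$
|\widehat f_k-f(x_k)|\le\kappa_f\|s_k\|^2,\qquad
|\widehat f_k^+-f(x_k+s_k)|\le\kappa_f\|s_k\|^2,\qquad
\|g_k-\nabla f(x_k)\|\le\kappa_\nabla\|s_k\|.
$$

**Assumption 5.** For some $F_{\mathrm{low}}\in\mathbb R$ and all $x$, we have $F(x)\ge F_{\mathrm{low}}$.

If $h(x_k)$ is finite, Step 2 makes $\psi(\cdot;x_k)$ finite at $\widehat s_{k,\mathrm{cp}}$ and $s_k$, and Assumption 3 makes $h(x_k+s_k)$ finite. Hence all function values below are finite.

### 3.2 Convergence Analysis

We use the constants

$$
\sigma_{\mathrm{succ}}:=\frac{L+\kappa_B+2\kappa_h+4\kappa_f+2\kappa_\nabla}{1-\widehat\eta_2},\qquad
\sigma_{\max}:=\max(\sigma_0,\gamma_2\sigma_{\mathrm{succ}}),\qquad
\nu_{\min}:=\frac{\theta_1}{\kappa_B+\sigma_{\max}} .
$$

The two models differ by a quadratic form, and this gives the key inequality.

**Lemma 1.** *At every iteration,*

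$$
\mathrm{pred}_k\ \ge\ \tfrac12\sigma_k\|s_k\|^2+\tfrac12(1-\theta_1)\nu_k\chi_k^2. \tag{3}
$$

*In particular, $\mathrm{pred}_k>0$ whenever $\chi_k>0$.*

*Proof.* Write $\widehat s=\widehat s_{k,\mathrm{cp}}$. Since $m_{k,\mathrm{cp}}(\widehat s)\le0$ and $\|B_k\|+\sigma_k=\theta_1\nu_k^{-1}$,

$$
m_k(s_k)\le m_k(\widehat s)-m_{k,\mathrm{cp}}(\widehat s)
=\tfrac12\widehat s^{\,T}\big(B_k+\sigma_kI-\nu_k^{-1}I\big)\widehat s
\le-\tfrac12(1-\theta_1)\nu_k^{-1}\|\widehat s\|^2 .
$$

Substitute this and $\|\widehat s\|=\nu_k\chi_k$ into (2). $\square$

The first term of (3) keeps the regularization parameter bounded.

**Lemma 2.** *Under Assumptions 1–4, $\sigma_k\le\sigma_{\max}$, and hence $\nu_k\ge\nu_{\min}$, at every iteration.*

*Proof.* By (2) and Assumptions 1–4,

$$
\begin{aligned}
\mathrm{pred}_k-\mathrm{ared}_k
&=\big(\widehat f_k^+-\widehat f_k-g_k^Ts_k\big)-\tfrac12s_k^TB_ks_k+\big(h(x_k+s_k)-\psi(s_k;x_k)\big)\\
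&\le\Big(\big(\tfrac12L+2\kappa_f+\kappa_\nabla\big)+\tfrac12\kappa_B+\kappa_h\Big)\|s_k\|^2
=\tfrac12(1-\widehat\eta_2)\sigma_{\mathrm{succ}}\|s_k\|^2 .
\end{aligned}
$$

If $\sigma_k\ge\sigma_{\mathrm{succ}}$, the last expression is at most $(1-\widehat\eta_2)\,\mathrm{pred}_k$ by (3), so $\widehat\rho_k\ge\widehat\eta_2$ and $\sigma_{k+1}\le\sigma_k$. Otherwise, $\sigma_{k+1}\le\gamma_2\sigma_{\mathrm{succ}}$. The claim follows by induction. $\square$

For $\epsilon>0$, let $k_\epsilon:=\inf\{k\mid\chi_k<\epsilon\}$. This is the number of iterations, successful or not, completed before the measure first falls below $\epsilon$.

**Theorem 1.** *Under Assumptions 1–5, for every $\epsilon>0$,*

$$
k_\epsilon\le\big(1+|\log_{\gamma_1}\gamma_3|\big)\,\omega\,\epsilon^{-2}+\log_{\gamma_1}\frac{\sigma_{\max}}{\sigma_0},
\qquad
\omega:=\frac{F(x_0)-F_{\mathrm{low}}}{\tfrac12\widehat\eta_1(1-\theta_1)\nu_{\min}} .
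\tag{4}
$$

*Proof.* Set $\delta:=\tfrac12\widehat\eta_1(1-\theta_1)\nu_{\min}\epsilon^2$ and

$$
\Phi_k:=\big(1+|\log_{\gamma_1}\gamma_3|\big)\frac{F(x_k)-F_{\mathrm{low}}}{\delta}+\log_{\gamma_1}\frac{\sigma_{\max}}{\sigma_k}.
$$

Then $\Phi_0$ is the bound in (4), and $\Phi_k\ge0$ by Assumption 5 and Lemma 2. It therefore suffices to show that $\Phi_{k+1}\le\Phi_k-1$ for each $k<k_\epsilon$.

If $s_k$ is rejected, this holds because $x_{k+1}=x_k$ and $\sigma_{k+1}\ge\gamma_1\sigma_k$.

If $s_k$ is accepted, then

$$
F(x_k)-F(x_{k+1})
\ \ge\ \widehat\eta_1\,\mathrm{pred}_k-2\kappa_f\|s_k\|^2
\ \ge\ \big(\tfrac12\widehat\eta_1\sigma_k-2\kappa_f\big)\|s_k\|^2+\delta
\ \ge\ \delta .
\tag{5}
$$

The first inequality uses Assumption 4 and $\mathrm{ared}_k\ge\widehat\eta_1\mathrm{pred}_k$. The second is (3) with $\nu_k\ge\nu_{\min}$ and $\chi_k\ge\epsilon$. The third uses $\sigma_k\ge4\kappa_f/\widehat\eta_1$. Thus the first term of $\Phi_k$ falls by at least $1+|\log_{\gamma_1}\gamma_3|$. The second rises by at most $|\log_{\gamma_1}\gamma_3|$, because $\sigma_{k+1}\ge\gamma_3\sigma_k$. $\square$

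Theorem 1 contains [1, Theorem 1], constants included. The quantity $|\mathcal S(\epsilon)|+|\mathcal U(\epsilon)|$ bounded there counts the indices $k<k_\epsilon$, and so equals $k_\epsilon$. The bound given there is (4) with two changes, neither of which can decrease it:

- $\widehat\eta_1$ is replaced by the smaller number $\widehat\eta_1-4\kappa_f/\sigma_{\min}$;
- $\sigma_{\mathrm{succ}}$ is replaced by $\max(\sigma_{\mathrm{succ}},\lambda^{-1})$, where $\lambda$ is a prox-boundedness threshold.

This comparison corrects two misprints in [1]. The bound is printed there as an equality. In addition, $\sigma_{\max}$ is printed with a minimum, although the asserted inequality $\sigma_k\le\sigma_{\max}$ requires a maximum.

The proof of the main theorem is now complete. We finish by recalling how $\chi_k$ controls stationarity, following the argument of [1, Theorem 2]. Only here is the condition on the length of the inexact Cauchy step, [1, Assumption 6], needed.

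**Proposition 1.** *Let Assumption 4 hold and set $\nu_{\max}:=\theta_1/\sigma_{\min}$. Suppose that there is $\kappa_s\in(0,1]$ such that each $m_{k,\mathrm{cp}}$ has a minimizer $s_{k,\mathrm{cp}}$ with $\kappa_s\|s_{k,\mathrm{cp}}\|\le\|\widehat s_{k,\mathrm{cp}}\|$. Then there is $u_k\in\nabla f(x_k)+\partial\psi(s_{k,\mathrm{cp}};x_k)$ with*

$$
\|u_k\|\le\big(\kappa_\nabla\theta_2\nu_{\max}+\kappa_s^{-1}\big)\chi_k,
\qquad\text{and}\qquad
\|s_{k,\mathrm{cp}}\|\le\kappa_s^{-1}\nu_{\max}\chi_k .
$$

*Proof.* By Fermat's rule, $u_k:=\nabla f(x_k)-g_k-\nu_k^{-1}s_{k,\mathrm{cp}}$ lies in the stated set. Both bounds follow from $\nu_k\le\nu_{\max}$, from $\|s_{k,\mathrm{cp}}\|\le\kappa_s^{-1}\nu_k\chi_k$, and from $\|\nabla f(x_k)-g_k\|\le\kappa_\nabla\|s_k\|\le\kappa_\nabla\theta_2\nu_k\chi_k$. $\square$

The limit-point statement [1, Theorem 3] follows as well. Assume the hypotheses of Theorem 1 and Proposition 1, and that $\partial\psi(0;x)\subseteq\partial h(x)$ for all $x$. If the algorithm stops, then $u_k=s_{k,\mathrm{cp}}=0$ and $x_k$ is stationary. Otherwise every $\chi_k$ is positive, so Theorem 1 gives an infinite index set $\mathcal N$ along which $\chi_k\to0$, and hence $u_k\to0$. If $x_k\to\bar x$ along $\mathcal N$ and the outer limit $\limsup_{k\in\mathcal N}\partial\psi(s_{k,\mathrm{cp}};x_k)$ is contained in $\partial\psi(0;\bar x)$, then

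$$
-\nabla f(\bar x)=\lim_{k\in\mathcal N}\big(u_k-\nabla f(x_k)\big)\in\partial h(\bar x).
$$

## 4 Discussion

The table shows what becomes of each part of the original proof.

| Ingredient of [1] | Treatment here |
|---|---|
| Cauchy decrease and a separate step-norm bound (Proposition 3, Assumption 5, Lemmas 1–2, using [9]) | One subtraction of models (Lemma 1) |
| Threshold for very successful iterations (Lemma 3) | Kept in one-sided form, without prox-boundedness (Lemma 2) |
| Exact ratio and two shifted thresholds (Lemma 4) | Not needed, since the errors cancel in (5) |
| Finitely many successful iterations (Lemma 5) | Not needed |
| Counts of successful and unsuccessful iterations (Lemma 6 and Theorem 1, using [3]) | $0\le\Phi_{k+1}\le\Phi_k-1$ |

The treatment of errors also explains the better constant. Comparing the two ratios, as in [1], charges the errors to a fraction of the whole predicted decrease, and nothing remains as $\sigma_{\min}$ decreases to $4\kappa_f/\widehat\eta_1$. In (5), they are charged only to the first term of (3), and the second term survives intact.

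The threshold $4\kappa_f/\widehat\eta_1$ cannot be lowered without restricting the other parameters. To see this, let $\sigma_0=\sigma_{\min}=\sigma$ with $0<\sigma<4\kappa_f/\widehat\eta_1$. Pick $\theta_1\in(0,1)$ with $2\kappa_f(2-\theta_1)\ge\widehat\eta_1\sigma$, and set $\theta_2=2/\theta_1$ and $\kappa_\nabla=\sigma$. In dimension one, take $f=h=\psi=0$ and

$$
B_k=0,\qquad g_k=-\sigma,\qquad \widehat s_{k,\mathrm{cp}}=\theta_1,\qquad s_k=2-\theta_1,\qquad \widehat f_k=-\widehat f_k^+=\kappa_fs_k^2 .
$$

Assumptions 1–5 hold. When $\sigma_k=\sigma$, the Cauchy step is exact, and $m_k(s)=\tfrac12\sigma s(s-2)$ has the same value at $\widehat s_{k,\mathrm{cp}}$ and $s_k$, so Step 2 permits these choices. Moreover, $\widehat\rho_k=2\kappa_f(2-\theta_1)/\sigma\ge\widehat\eta_1$, so Step 5 permits $\sigma_{k+1}=\sigma$. Thus $\chi_k=\sigma$ for all $k$, and $k_\epsilon=\infty$ for every $\epsilon\le\sigma$.

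Like the theorem of [1], Theorem 1 counts outer iterations. It assumes that Step 2 terminates and does not bound the work done inside that step.
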